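# Competitive Small-Cell Investment in HetNets: the Limits of Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service providers (SPs) in a heterogeneous wireless network choose a small-cell density, divide their bandwidth between macro- and small-cells, and then set prices. For $\alpha$-fair users, Chen, Berry, Honig and Subramanian analyzed this competition for two SPs with equal bandwidth and a binary investment choice. We ask how far those restrictions can be relaxed before pure equilibria disappear. With equal bandwidths and a binary choice, a pure equilibrium exists for any number $N$ of SPs. With two SPs, a binary choice and $\alpha\ge1/2$, existence is guaranteed if and only if the ratio of the smaller bandwidth to the larger is at least an explicit threshold. The threshold is about $0.764$ at $\alpha=1/2$ and equals one for $\alpha\ge8/9$. In every market with $N\ge2$ identical SPs, a suitable third density and investment cost remove all pure equilibria. With continuous densities, we construct markets without a pure equilibrium for every $\alpha\in(0,1)$ with two SPs, and for every $N\ge 2$ with identical SPs at $\alpha=0.7$.

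## I. Introduction

Small-cells raise the rate that a unit of spectrum can carry, but they are costly and reach only stationary users. An SP that deploys them also moves spectrum out of its macro-cells, which changes the prices its rivals receive. The return on one SP's investment therefore depends on the investments of the others.

Chen, Berry, Honig and Subramanian [1] model this as a three-stage game of investment, bandwidth allocation and pricing. They solve the monopoly problem with a continuous density. Noting the difficulty of the competitive problem, they restrict it to two SPs with equal bandwidth, each of which builds at one fixed density or not at all. They then exhibit equilibria with zero, one and two investors.

We show that the obstacle to a more general analysis is not only computational. Outside that special case there may be no pure equilibrium to find, even though the later stages have one.

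### A. Contributions

1. *An exact bandwidth threshold.* The binary game with equal bandwidths has a pure equilibrium for any number of SPs. For two SPs and $\alpha\ge1/2$, we determine exactly which bandwidth ratios preserve this guarantee. For every $\alpha\in(0,1)$, the guarantee fails when the ratio is below $\alpha$.

2. *A lower bound for three densities.* For identical SPs, two is the largest number of densities that guarantees existence, whatever the user population. For every $c<N^{\alpha/2}$, there is also a three-density market in which, at every profile, some SP can raise its profit to more than $c$ times its current value.

3. *Nonexistence with continuous densities.* For every $\alpha\in(0,1)$ we give a two-SP market without a pure equilibrium. For $\alpha>1/2$ and more than $N_0(\alpha)$ identical SPs, we give a whole range of such markets, in which fixed users are few.

### B. Related Work

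The pricing and bandwidth stages come from [2], [3], and investment was added in [4], [1]. These papers do not determine when the competitive investment stage has an equilibrium.

Several ideas we use are known in oligopoly theory. Bulow, Geanakoplos and Klemperer [5] observed that a dominant firm can treat outputs as strategic complements while a small rival treats them as substitutes. A discrete form of this asymmetry drives our two-SP cycle. Novshek [6] showed that Cournot equilibrium can fail with nonconvex costs when marginal revenue increases in the rivals' output. Theorem 5 realizes that mechanism in the HetNet model. Götz [7] found nonexistence in a linear free-entry model with a discrete technology choice. The limit game behind Theorem 4 resembles the cost-reduction model of Dasgupta and Stiglitz [8], with sequential moves and a spectrum externality. Theorem 1 uses the standard argument for symmetric two-action games [9].

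Section II describes the model. Sections III and IV treat unequal bandwidths and additional densities, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. SPs and Users

We use the model of [1] without spectrum restrictions. SP $i\in\{1,\dots,N\}$ holds bandwidth $B_i>0$. It selects a density $\lambda_i$ from a common menu $\Lambda\ni0$ and pays $I_S\lambda_i$, where $I_S>0$. It then assigns bandwidth $x_i$ to small-cells and $y_i=B_i-x_i$ to macro-cells. These carry rates $\lambda_ix_iR_0$ and $y_iR_0$.

A mass $N_m>0$ of mobile users can use only macro-cells, where they have priority. A mass $N_f>0$ of fixed users can use either tier. Every user has utility $r^{1-\alpha}/(1-\alpha)$ for rate $r$, with $\alpha\in(0,1)$. Write
$$\beta=1-\alpha,\qquad \gamma=\beta/\alpha,\qquad q=1/\alpha=1+\gamma .$$

### B. Prices and Revenue

As in [1], [3], the pricing stage ends at market-clearing prices. Let $Q=R_0\sum_i\lambda_ix_i$ and $Y=R_0\sum_iy_i$. Fixed and mobile users receive the rates
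$$R_S=\max\Big\{\frac Q{N_f},\frac{Q+Y}{N_f+N_m}\Big\},\qquad R_M=\min\Big\{\frac Y{N_m},\frac{Q+Y}{N_f+N_m}\Big\},$$
at prices $p_S=R_S^{-\alpha}$ and $p_M=R_M^{-\alpha}$. Service is *separate* if $Q/N_f\ge Y/N_m$ and *mixed* otherwise. SP $i$ has revenue $V_i=R_0(\lambda_ix_ip_S+y_ip_M)$ and profit $S_i=V_i-I_S\lambda_i$. Revenue increases with macro-cell bandwidth, so no bandwidth is left idle.

Unless stated otherwise, we rescale so that $R_0=N_m=\sum_iB_i=1$. In terms of the original parameters, the fixed-user mass and the unit cost become
$$f=N_f/N_m,\qquad I=I_S\,N_m^{-\alpha}\Big(R_0\sum_iB_i\Big)^{-\beta}.$$
Under separate service, with shares $s_i=\lambda_ix_i/Q$ and $\mu_i=y_i/Y$,
$$\partial V_i/\partial x_i=\lambda_ip_S(1-\alpha s_i)-p_M(1-\alpha\mu_i).\tag{1}$$

### C. Sequential Game and Backward Induction

A *continuation* assigns a pure Nash equilibrium of the bandwidth stage to each density profile. A *pure equilibrium* is a density profile that is a Nash equilibrium under some continuation. Our negative results hold for every continuation.

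**Lemma 1.**

1. If all densities lie in $\{0\}\cup[1,\infty)$, the bandwidth stage has a pure equilibrium in which SPs with the same bandwidth and density act alike.
2. Every bandwidth equilibrium has $V_i\ge B_i$. If all densities are at most $\lambda$, where $\lambda\geq1$, then $\sum_iV_i\le(1+f\lambda^\gamma)^\alpha$. If all equal $\lambda>1$, then $V_i=B_i(1+f\lambda^\gamma)^\alpha$.
3. Without rescaling, let $N_f=R_0=1$, $a_i=B_i\max\{1,\lambda_i\}$ and $a=\sum_ia_i$. Every bandwidth equilibrium satisfies
$$0\le V_i-a_ia^{-\alpha}\le\big((1+N_m)^\alpha-1\big)a^\beta .$$

Now suppose that a single SP invests, at density $\lambda>1$, and that its rivals hold total bandwidth $c$. Define
$$E=f\lambda^\gamma,\qquad W=(1+E)^\alpha,\qquad W_0=(1+f)^\alpha,\qquad x_0=\frac f{f+\lambda}.$$
Service is separate when the investor's small-cell bandwidth $x$ is at least $x_0$. Its revenue is then
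$$\varphi_c(x)=E^\alpha x^\beta+(1-c-x)(1-x)^{-\alpha}.$$
Let $w=w(c)>0$ be the unique solution of
$$w\ell^{\,q}=E,\qquad \ell=1+c(1+w)/\gamma,\tag{2}$$
and put $x(c)=w/(1+w)$.

**Lemma 2.** For $c\in(0,1)$, the point $x(c)$ maximizes $\varphi_c$ on $[0,1)$ and decreases in $c$. Moreover,
$$x(c)\le1-c\iff \ell\le1/\beta\iff E\le\beta^{-q}(1-c)/c .$$
The sole investor chooses $\min\{1-c,\max\{x_0,x(c)\}\}$, and its revenue exceeds $(1-c)W$.

(Both lemmas are proved in Appendix A.)

## III. The Impact of Unequal Bandwidth

This section concerns the binary game, in which $\Lambda=\{0,\lambda_0\}$ and $\lambda_0>1$.

### A. Equal Bandwidths

**Theorem 1.** If all SPs hold the same bandwidth, the binary game has a pure equilibrium for every $N$ and all parameter values. (Proved in Appendix B.)

The restriction to two SPs in [1] is thus not needed for existence. The restriction to equal bandwidths matters more.

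### B. Two SPs with Unequal Bandwidths

Let $B_1\ge B_2$, and write $m=B_1/(B_1+B_2)$ and $n=1-m$. Define
$$\sigma(c)=\frac c\gamma\Big(1+\frac c\gamma\Big)^{-q},\qquad \Gamma(m)=m\,\big(1+\sigma(m)\big)\Big(1+\frac{1-m}\gamma\Big)^{\gamma}.$$
Logarithmic differentiation shows that $\sigma$ and $m(1+n/\gamma)^\gamma$ increase on $(0,1)$. Hence $\Gamma$ is strictly increasing, and $\Gamma(1)>1$. Let $m^*$ solve $\Gamma(m^*)=1$ if $\Gamma(1/2)\le1$, and let $m^*=1/2$ otherwise. Set
$$r^*(\alpha)=(1-m^*)/m^*.$$

**Theorem 2.** Consider the binary game with two SPs.

1. Let $\alpha\in[1/2,1)$. A pure equilibrium exists for all $N_m,N_f,R_0,\lambda_0,I_S$ if and only if $B_2/B_1\ge r^*(\alpha)$.
2. Let $\alpha\in(0,1)$ and $B_2/B_1<\alpha$. Then some choice of these parameters has no pure equilibrium.

(Proved in Appendices B and C.)

Numerically, $r^*$ is about $0.76$, $0.84$, $0.92$ and $0.98$ at $\alpha=0.5$, $0.6$, $0.7$ and $0.8$. It reaches one near $\alpha=0.835$. We can verify directly that $r^*=1$ for $\alpha\ge8/9$. With $k=1/(2\gamma)$,
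$$\Gamma(1/2)\le1\iff(1+k)^q\le2+k.\tag{3}$$
For $k\ge4$ this fails, because $(1+k)^q-(1+k)\ge(1+k)\ln(1+k)/(2k)>1$. For these $\alpha$, an arbitrarily small difference in bandwidth removes the guarantee.

The failure also occurs at ordinary parameter values. Take the market of [1, Fig. 2], with $\alpha=0.5$, $N_m=N_f=R_0=50$, $\lambda_0=2$, $B_1=2$ and $B_2=1$. Add the cost $I_S=14$. Lemmas 1 and 2 give the following profits $(S_1,S_2)$.

| | SP 2 stays out | SP 2 invests |
|---|---|---|
| **SP 1 stays out** | $(81.65,\ 40.82)$ | $(70.71,\ 42.71)$ |
| **SP 1 invests** | $(79.47,\ 38.58)$ | $(72.00,\ 22.00)$ |

The small SP invests to take fixed users from its rival. The large SP responds by investing, the small SP withdraws, and the large SP then withdraws as well. The same cycle occurs for every $I_S\in[13,14.6]$.

## IV. The Impact of Additional Deployment Densities

### A. Three Densities

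A profile is a *$c$-approximate equilibrium* if, under some continuation, no SP can obtain more than $c$ times its current profit by changing its density.

**Theorem 3.** Let $\alpha\in(0,1)$, and let $N\ge2$ SPs hold equal bandwidth.

1. Fix the bandwidth, $N_m$, $N_f$, $R_0$ and $\lambda_0>1$. For every sufficiently large $\lambda_H$, there is an open interval of costs $I_S$ for which the game with $\Lambda=\{0,\lambda_0,\lambda_H\}$ has no pure equilibrium.
2. For every $c\in[1,N^{\alpha/2})$, some market with three densities has no $c$-approximate equilibrium.

(Proved in Appendix D.)

Here a moderate deployment is the best reply to none, a dense deployment displaces a moderate one, and the best reply to a dense deployment is to stay out. Part 2 shows that no approximation factor independent of $N$ can be guaranteed.

### B. Continuous Densities

We now let $\Lambda$ be either $[0,\infty)$ or $\{0\}\cup[1,\infty)$. For the second menu, Lemma 1 supplies a continuation, so any failure belongs to the investment stage. For $\alpha>1/2$, define
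$$N_0(\alpha)=\max\Big\{\frac25\Big(\alpha+\frac1\beta\Big),\ \alpha+\frac{\alpha\beta}{\alpha\beta^{-\gamma}-1}\Big\}.$$

**Theorem 4.** Let $\alpha\in(1/2,1)$, and let $N>N_0(\alpha)$ SPs hold equal bandwidth. There is an $\eta=\eta(\alpha,N)>0$ such that the continuous game has no pure equilibrium whenever
$$f^{1/\gamma}/\eta\le I\le\eta f .$$
(Proved in Appendix E.)

Since $\gamma<1$, the ratio of the two endpoints tends to infinity as $f\to0$. In this range dense small-cells are profitable but occupy little spectrum. A single investor is displaced by a rival that builds more densely. Among several investors, the smallest prefers to change its density or leave.

The investment example of [1] uses $\alpha=0.7$. There $N_0<1.92$, so Theorem 4 applies to every $N\ge2$. If bandwidths may differ, no value of $\alpha$ guarantees existence.

**Theorem 5.** For every $\alpha\in(0,1)$, there is a market with two SPs whose continuous game has no pure equilibrium. (Proved in Appendix F.)

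## V. Conclusions

The binary investment analysis of [1] keeps its pure equilibria for any number of identical SPs. For two SPs and $\alpha\ge1/2$, it keeps them in every market exactly down to the bandwidth ratio $r^*(\alpha)$. The guarantee does not extend to three densities or to a continuum. A general theory of competitive small-cell investment must therefore allow randomization or change the order of moves.

We have not determined the exact bandwidth threshold for $\alpha<1/2$, or whether $N^{\alpha/2}$ is the best possible bound in Theorem 3. The continuous game with identical SPs remains open outside the range of Theorem 4.

## Appendix A: Proof of Lemmas 1 and 2

**Lemma 1, part 1.** An SP with density zero chooses $x_i=0$. Suppose $\lambda_i\ge1$. Increasing $x_i$ can only move the market from mixed to separate service. Under mixed service $V_i$ is nondecreasing in $x_i$, and strictly increasing if $\lambda_i>1$. Under separate service it is concave. So $V_i$ is continuous and quasiconcave in $x_i$. Apply Kakutani's theorem to the profiles in which identical SPs act alike.

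**Part 2.** We have $p_M\ge Y^{-\alpha}\ge1$, so choosing $x_i=0$ earns at least $B_i$. Total revenue is $fR_S^\beta+R_M^\beta$, and $fR_S/\lambda+R_M\le1$. Hölder's inequality gives the upper bound.

Suppose all densities equal $\lambda>1$. Under mixed service every SP would choose $y_i=0$, which is incompatible with mixed service. Also $Y>0$, because marginal macro-cell revenue is infinite at $Y=0$. Some SP has $\mu_i>0$ and $\mu_i\ge s_i$, so (1) gives $\lambda p_S\le p_M$. The allocation is therefore in the interior of the separate region. Some SP has $s_j>0$ and $s_j\ge\mu_j$, so (1) gives $\lambda p_S\ge p_M$. Equality forces $\lambda p_S=p_M=(1+f\lambda^\gamma)^\alpha$.

**Part 3.** Both prices are at least $a^{-\alpha}$. By putting all its bandwidth in its more productive tier, SP $i$ earns at least $a_ia^{-\alpha}$. By concavity, total revenue is at most $(1+N_m)^\alpha a^\beta$. Subtracting the other SPs' lower bounds gives the claim.

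**Lemma 2.** The function $\varphi_c$ is strictly concave, and (2) is its first-order condition. The monotonicity and the equivalences follow from (2), since $x(c)\le1-c$ means $c(1+w)\le1$. Revenue strictly increases below $x_0$, which gives the optimal split.

Let $x_*=E/(1+E)>x_0$. If $x_*\le1-c$, then $\varphi_c(x_*)=(1-c)W$ and $\varphi_c'(x_*)<0$, so a slightly smaller $x$ earns more. Otherwise, choose $x=1-c$. This gives $R_S<\lambda x_*/f$, hence $\lambda p_S>W$. ∎

## Appendix B: Proof of Theorem 1 and of Nonexistence in Theorem 2

**Theorem 1.** By Lemma 1, choose a continuation in which an SP's revenue depends only on its own action and the number of investors. Let $g(k)$ be the revenue gained by becoming the $k$th investor. Let $k$ be the largest index with $g(k)\ge\lambda_0I$, or zero if there is none. Any profile with $k$ investors is an equilibrium. ∎

**Nonexistence in Theorem 2.** Write $\lambda=\lambda_0$ and $(m_1,m_2)=(m,n)$, and let $j$ denote the rival of $i$. Let $x_i$ and $\hat V_i$ be the split and revenue of SP $i$ as sole investor. Let $p(x)$ be the macro-cell price when a sole investor chooses $x$. The gains from investing when the rival stays out and when it invests are
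$$\Delta_i^0=\hat V_i-m_iW_0,\qquad \Delta_i^1=m_i\big(W-p(x_j)\big).$$
There is no pure equilibrium if
$$\max\{\Delta_1^0,\Delta_2^1\}<\lambda I<\min\{\Delta_1^1,\Delta_2^0\}.$$

Fix $\lambda$ and let $f\to0$. By Lemma 2, $x_i/f\to z_i=\max\{1/\lambda,\ \lambda^\gamma(1+m_j/\gamma)^{-q}\}$. Hence $\Delta_i^0/f$ and $\Delta_i^1/f$ converge to
$$g_i^0=\max_{t\ge1}\big[t^\beta-(1-\alpha m_i)t/\lambda\big]-\alpha m_i,\qquad g_i^1=\alpha m_i(\lambda^\gamma-z_j)>0,$$
where the maximum is attained at $t=\lambda z_i$. It suffices to find $\lambda>1$ with
$$\max\{g_1^0,g_2^1\}<\min\{g_1^1,g_2^0\}.\tag{4}$$

As $\lambda\downarrow1$, we have $g_i^0/(\lambda-1)\to1-\alpha m_i$ and $g_i^1/(\lambda-1)\to m_i$. If $n<\alpha m$, then $n<1-\alpha m<m<1-\alpha n$, so (4) holds near $\lambda=1$. This proves part 2.

For part 1, suppose $\gamma\le1$, $m>1/2$ and $\Gamma(m)>1$. Since $z_2\le z_1$, we always have $g_2^1<g_1^1$. Put $\bar\lambda=1+m/\gamma$. On $[1,\bar\lambda]$ we have $z_2=1/\lambda$ and $g_2^0=(1-\alpha n)(1-1/\lambda)$. At $\lambda=\bar\lambda$,
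$$g_2^0=\alpha m,\qquad g_1^0=\alpha\Big[\Big(\frac{\gamma+m}{\gamma+n}\Big)^\gamma-m\Big],$$
$$g_1^1-g_1^0=\alpha\bar\lambda^\gamma\big[m(1+\sigma(m))-(1+n/\gamma)^{-\gamma}\big]>0 .$$
Bernoulli's inequality gives $((\gamma+m)/(\gamma+n))^\gamma<1+m-n=2m$, so $g_1^0<g_2^0$ at $\bar\lambda$. The difference $g_1^0-g_2^0$ is convex in $1/\lambda$ and vanishes at $\lambda=1$. It is therefore negative on all of $(1,\bar\lambda]$.

Near $\lambda=1$ we have $g_2^1<g_2^0$. If this persists through $\bar\lambda$, then (4) holds at $\bar\lambda$. Otherwise, at the first point of equality, $g_1^0<g_2^0=g_2^1<g_1^1$. Then (4) holds just below that point. ∎

## Appendix C: Proof of Existence in Theorem 2

Theorem 1 covers $m=1/2$. Assume $\gamma\le1$, $m>1/2$ and $\Gamma(m)\le1$, and put $r=n/m$.

A $2\times2$ game without a pure equilibrium has a strict best-response cycle. In that cycle, one SP invests exactly when its rival does. It therefore suffices to prove, for $i=1,2$, that
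$$K_i:=\Delta_i^1-\Delta_i^0=m_i(W+W_0)-\hat V_i-m_ip(x_j)\le0 .$$

### Step 1: Elementary inequalities

Define the increasing function
$$\rho(z)=\frac{(1+z)^q-1}{z}=q\int_0^1(1+\theta z)^\gamma\,d\theta .$$
For $z\geq0$,
$$\rho(z)\le q\Big(1+\frac{\gamma z}2\Big),\qquad \frac\gamma{2+4z/3}\le\frac{\rho'(z)}{\rho(z)}\le\frac\gamma{2+z},\tag{5}$$
$$(1+z)^\gamma\ge1+\frac{2\gamma z}{2+(1-\gamma)z}.\tag{6}$$

The first bound in (5) is Bernoulli's inequality. For the second, $\rho'/(\gamma\rho)$ is the mean of the increasing function $\theta/(1+\theta z)$ under weights proportional to $(1+\theta z)^\gamma$. This mean increases with the exponent. At exponent one it equals $1/(2+z)$. At exponent zero it is at least $1/(2+4z/3)$, by the Cauchy–Schwarz inequality. For (6), the Jensen and Bernoulli inequalities give
$$\int_0^1(1+\theta z)^{\gamma-1}d\theta\ge(1+z/2)^{\gamma-1}\ge\frac1{1+(1-\gamma)z/2}.$$

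If $\alpha m\le n\le m$ and $\ell\ge1$, we also have
$$1+\ell^\beta\le\ell(\ell m+n)^{-\alpha}+(m+\ell n)^{-\alpha}.\tag{7}$$
Indeed, the left side minus the right side is the integral over $[1,\ell]^2$ of
$$\partial_u\partial_v\big[u(mu+nv)^{-\alpha}\big]=-\frac{\alpha n(nv-\alpha mu)}{(mu+nv)^{\alpha+2}}\le-\frac{\alpha n^2(v-u)}{(mu+nv)^{\alpha+2}}.$$
Pair $(u,v)$ with $(v,u)$. Since $mu+nv\le mv+nu$ for $v>u$, the integral is nonpositive.

### Step 2: Three consequences of $\Gamma(m)\le1$

**(a)** *We have $r>1-\beta/2$. In particular $r>\alpha$, so (7) applies.*

The hypothesis reads
$$\Big(1+\frac n\gamma\Big)^\gamma+\frac m{\gamma+m}\Big(\frac{\gamma+n}{\gamma+m}\Big)^\gamma\le1+r.$$
By (6), the first term is at least $1+2\beta r/(2\beta+r)$. By Bernoulli's inequality, the second is at least
$$\frac m{\gamma+m}\cdot\frac{\gamma+n}{n+2\gamma m}=\frac{\alpha(\beta+r)}{(1+\beta r)(\alpha r+2\beta)}.$$
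So the hypothesis implies
$$r^2(1+\beta r)(\alpha r+2\beta)\ge\alpha(\beta+r)(2\beta+r).$$
At $r=1-b$ with $b=\beta/2\le1/4$, the right side exceeds the left by
$$b(1-2b-7b^2+6b^3-10b^4+4b^5)>0.$$
Thus $\Gamma>1$ at this ratio. By monotonicity, $\Gamma>1$ at all smaller ratios too.

**(b)** *For $0<z\le\beta$, we have $1-r^2\le(m+nz)^\alpha(1-z^\gamma)$.*

The right side decreases in $z$, since $\gamma z^{\gamma-1}/(1-z^\gamma)\ge1/(1-z)>\alpha r$. So take $z=\beta$, where $m+nz=1-\alpha n$. The quantity
$$(1-r^2)(1-\alpha n)^{-\alpha}=(1-r)(1+r)^{1+\alpha}(1+\beta r)^{-\alpha}$$
decreases for $r>1/3$. By (a), it suffices to check $r=1-\beta/2$, where $n=(2-\beta)/(4-\beta)$.

Bernoulli's inequality gives $(1-\alpha n)^\alpha\ge(1-\alpha n)/(1-\alpha\beta n)$. Applying (6) at $z=1/\gamma$ gives
$$\beta^{-\gamma}\ge1+2\beta.\tag{8}$$
It remains to check that
$$\frac{2+2\beta-\beta^2}{4-3\beta+3\beta^2-\beta^3}\cdot\frac{2\beta}{1+2\beta}\ge\frac{\beta(4-\beta)}4 .$$
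This is equivalent to $9-23\beta+13\beta^2-2\beta^3\ge0$. That polynomial decreases on $[0,1/2]$ and equals $1/2$ at the right endpoint.

**(c)** *For $0<k\le1/(2\gamma)$, we have $(\rho(k)-1)(3+2k)\le3q$.*

By monotonicity, take $k=1/(2\gamma)$. If $\gamma\ge1/3$, then (5) gives $\rho(k)\le5q/4$, and the claim reduces to $(3\gamma-1)(\gamma-1)\le0$. If $\gamma<1/3$, use $\Gamma(1/2)\le1$ and (3) to get $\rho(k)\le1+2\gamma$. The left side is then at most $6\gamma+2\le3q$.

### Step 3: It suffices to treat the larger SP

Let $G(x)=x(\lambda p_S-p_M)$, evaluated at a sole investor's split $x$. Then $\hat V_i=G(x_i)+m_ip(x_i)$, and
$$K_i/m_i=W+W_0-p(x_1)-p(x_2)-G(x_i)/m_i .$$
By Lemma 2, $x_2\le x_1$ and $G(x_i)\ge0$. Also, $G(x)/x$ decreases in $x$.

If $x_2=n$, then $G(x_1)/m\le G(x_1)/x_1\le G(x_2)/n$. If $x_2<n$, then $x_2$ maximizes $G+np$ on $[x_0,1)$, and $p(x_1)\ge p(x_2)$. Hence $G(x_1)\le G(x_2)$. In both cases $K_2/n\le K_1/m$.

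### Step 4: The main comparison

Define
$$A(E)=\max_{0\le x\le m}\varphi_n(x)-mW,\qquad h(w)=(1+E^\alpha w^\beta)^\alpha-(1+w)^\alpha,$$
and $\bar H(E)=m\,h(\min\{r,w(m)\})$. We prove that
$$\bar H(E)\le A(E)\quad\text{for all }E>0.\tag{9}$$

*Case $E\le r\beta^{-q}$.* By Lemma 2, $w(m)\le r$ and $x(n)\le m$. For $c\in(0,1)$, write $k=c/\gamma$, $w=w(c)$, $u=1+w$, and
$$J(c)=u^\alpha\big[(1+kw)^\alpha-1\big].$$
Then $\bar H=mJ(m)$. The value $\max_{[0,1)}\varphi_c$ equals $W$ at $c=0$, and by the envelope theorem its derivative is $-u^\alpha$. Thus
$$A=\int_0^n(W-u^\alpha)\,dc.$$

First, $J(c)/\sigma(c)$ is nonincreasing. Put $D=1+k+(1+q)kw$. Differentiating (2) gives $dw/dk=-quw/D$, so
$$\frac{d\ln(kw)}{dk}=\frac{1-c+kw}{kD}>0,\qquad \frac{d\ln\big(u^\alpha w(1+k)^q\big)}{dk}=-\frac{(1+q)(1-c)w}{(1+k)D}<0 .$$
The claim follows because $J/\sigma$ is the product of $u^\alpha w(1+k)^q$ and $((1+kw)^\alpha-1)/(kw)$, and the latter decreases in $kw$.

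Second, we show that
$$W-u^\alpha\ge\rho(k)J(c)\qquad\text{for }c\le1/2.\tag{10}$$
Write $\rho_0=\rho(k)$ and $s=(1+kw)^\alpha-1$, so that $kw=s\rho(s)\ge qs$. By (2), $(1+E)/u=1+kw\rho(ku)$. Hence (10) is equivalent to
$$\frac{\rho(k+kw)}{\rho(k)}\ge\frac{\rho(\rho_0s)}{\rho(s)}.$$
By integrating (5), it suffices to show
$$\Big(1+\frac{2qs}{3+2k}\Big)^{3/4}\ge1+\frac{(\rho_0-1)s}{2+s}.$$
Since $(1+b)^{3/4}\ge(1+b)/(1+b/4)$ and $q\le2$, the left side is at least
$$1+\frac{3qs}{6+4k+qs}\ge1+\frac{3qs}{(3+2k)(2+s)}.$$
Step 2(c) now proves (10).

Combining the two facts and using $\rho(k)\sigma(c)=1-(1+k)^{-q}$,
$$A\ge\frac{J(m)}{\sigma(m)}\int_0^n\big[1-(1+c/\gamma)^{-q}\big]dc=\frac{J(m)}{\sigma(m)}\big[(1+n/\gamma)^{-\gamma}-m\big]\ge mJ(m).$$
The last inequality is exactly $\Gamma(m)\le1$.

*Case $E>r\beta^{-q}$.* Put $\ell=(E/r)^\alpha$, $z=1/\ell<\beta$ and $X=(n+mz)/(m+nz)$. Taking $x=m$ in the definition of $A$, and applying (7) to $\bar H$, gives
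$$A\ge m^\beta\ell\big[r^\alpha-(n+mz^q)^\alpha\big],$$
$$\bar H=m^\beta\big[(m+n\ell)^\alpha-1\big]\le m^\beta\ell\big[X^\alpha-(n+mz)^\alpha\big].$$
So it suffices that $X^\alpha-r^\alpha\le(n+mz)^\alpha-(n+mz^q)^\alpha$. Divide by $X^\alpha$ and let $\psi(t)=1-(1-t)^\alpha$. The requirement becomes
$$\psi\Big(\frac{z(1-r^2)}{r+z}\Big)\le(m+nz)^\alpha\,\psi\Big(\frac{z(1-z^\gamma)}{r+z}\Big).$$
This follows from Step 2(b), because $\psi$ is increasing and convex, $\psi(0)=0$, and $(m+nz)^\alpha\le1$. This completes the proof of (9).

We also need that **$A(E)/E^\alpha$ is nondecreasing**. Its derivative with respect to $E^{-\alpha}$ is
$$(m-x)(1-x)^{-\alpha}-m(1+E)^{-\beta},\qquad x=\min\{m,x(n)\}.$$
This is negative if $x=m$. Otherwise, use the notation above with $c=n$, so that $nu\le1$. The derivative is nonpositive exactly when
$$1-rw\le\big(1+kw\rho(ku)\big)^{-\beta}.$$
The right side is at least $1-\alpha nw\rho(ku)$. By (5) and Step 2(a), $\alpha\rho(ku)\le3/2\le1/m$, which gives the inequality.

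### Step 5: All service regimes

*Case 1: $x_0\ge m$.* Either sole investor puts all its bandwidth in small-cells, and the two prices coincide. Since $W\le\lambda^\beta W_0$, (7) gives
$$K_1\le mW_0\big[\lambda^\beta+1-\lambda(\lambda m+n)^{-\alpha}-(m+\lambda n)^{-\alpha}\big]\le0 .$$

*Case 2: $x_0<m$ and $x(n)\ge x_0$.* Here $K_1=H-A(E)$, where $H=m(W_0-p(x_2))$.

We first show that $H\le\bar H$ in any market with $x_0\le n$. Put $w_0=f/\lambda$ and $\hat w=\min\{r,w(m)\}$, and note that $f=E^\alpha w_0^\beta$.

- If $\hat w\ge w_0$, then $p(x_2)=(1+\hat w)^\alpha$ and $f\le E^\alpha\hat w^\beta$. So $H\le\bar H$.
- If $\hat w<w_0$, then $\hat w=w(m)$ and $H=mh(w_0)$. On $[\hat w,w_0]$, the number $\ell=(E/w)^\alpha$ lies in $[1,1/\beta]$. Hence $h'(w)=\alpha[\beta\ell(1+\ell w)^{-\beta}-(1+w)^{-\beta}]\le0$, and again $H\le\bar H$.

By (9), $H\le A$ whenever $x_0\le n$.

If $x_0>n$, then $H=mW_0(1-(m+\lambda n)^{-\alpha})$. Keep $\lambda$ fixed and reduce $f$ until $x_0=n$. This increases $H/E^\alpha$ and does not increase $A/E^\alpha$. Since $H\le A$ at the end, it held at the start.

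*Case 3: $x_0<m$ and $x(n)\le x_0$.* Now $x_1=x_0$ and $x_2=\min\{n,x_0\}$. Fix $\lambda$, and parametrize $f$ by $x=x_0$. Put $v(x)=(1+(\lambda-1)x)^\alpha$. Then $(1-x)^\alpha K_1=\Phi(x)$, where
$$\Phi(x)=m\big(1+(\lambda^q-1)x\big)^\alpha-m-(\lambda-1)x+m\min\big\{v(x)-1,\ v(x)\big(1-(m+\lambda n)^{-\alpha}\big)\big\}.$$
The function $\Phi$ is concave, and $\Phi(0)=0$. By (2), the condition $x(n)\le x_0$ means $\lambda\le1+n/(\gamma(1-x_0))$.

If $\lambda>1+n/\gamma$, some $x'\in(0,x_0]$ satisfies $\lambda=1+n/(\gamma(1-x'))$. Case 2 applies to the market with parameter $x'$, so $\Phi(x')\le0$. Concavity gives $\Phi(x_0)\le0$.

If $\lambda\le1+n/\gamma$, then
$$\frac{\Phi'(0)}{\lambda-1}=\alpha m\big(1+\rho(\lambda-1)\big)-1\le\alpha m\big(1+\rho(n/\gamma)\big)-1\le0 .$$
The last inequality rearranges to $m(1+\sigma(n))\le(1+n/\gamma)^{-\gamma}$. This holds because $\sigma(n)\le\sigma(m)$ and $\Gamma(m)\le1$. Concavity again gives $\Phi(x_0)\le0$.

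Thus $K_1\le0$ in every case, and $K_2\le0$ by Step 3. ∎

## Appendix D: Proof of Theorem 3

**Part 1.** Let $\hat V$ be the revenue of a sole investor at density $\lambda_0$, and let $W=(1+f\lambda_0^\gamma)^\alpha$. By Lemma 2, we can fix $v\in(W/N,\hat V)$. Put
$$F=f^\alpha(\lambda_H/N)^\beta,\qquad I=(F-v)/\lambda_H.$$
As $\lambda_H\to\infty$, we have $I\to0$. Total revenue is always at most $1+f^\alpha(Q+Y)^\beta$.

Suppose exactly one SP chooses $\lambda_H$. By putting all its bandwidth in small-cells, it can secure revenue tending to infinity. In any bandwidth equilibrium, therefore, $Q\to\infty$, service is separate, and $p_S\to0$. Each rival's derivative (1) is at most $\lambda_0p_S-\beta<0$, so the rivals use only macro-cells. Then $p_M$ is bounded while $\lambda_Hp_S\to\infty$, so the investor uses only small-cells. Its profit is exactly $v$.

For large $\lambda_H$, every profile admits a profitable deviation.

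- If nobody chooses $\lambda_H$, some SP earns at most $W/N<v$. It switches to $\lambda_H$.
- If exactly one SP chooses $\lambda_H$ and a rival chooses $\lambda_0$, that rival keeps its revenue and saves its cost by choosing zero.
- If one SP chooses $\lambda_H$ and all others choose zero, it switches to $\lambda_0$ and earns $\hat V-\lambda_0I>v$.
- If $k\ge2$ SPs choose $\lambda_H$, one of them has revenue at most $k^{-\alpha}F+O(1)$. This is below its cost $F-v$, so it switches to zero.

These finitely many comparisons are strict, uniformly over continuations. They persist on an open interval of costs.

**Part 2.** Take $B_i=N_f=R_0=1$ without rescaling. By Lemma 1(3), it suffices to obtain strict violations in the limit $N_m\to0$, where profits are $a_ia^{-\alpha}-I_S\lambda_i$. Choose $\lambda_0>1$ so large that
$$N^{\alpha/2}\big(1+(N-1)/\lambda_0\big)^{-\alpha}>c.$$
Put $v=N^{-\alpha/2}\lambda_0^\beta$ and $I_S=\lambda_H^{-\alpha}-v/\lambda_H$, and let $\lambda_H\to\infty$. An SP that is alone in choosing $\lambda_H$ earns $v+o(1)$. Consider the same four cases.

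- In the first, some SP earns at most $N^{-\alpha}\lambda_0^\beta=N^{-\alpha/2}v$ and can obtain $v+o(1)$.
- In the second, the rival earns at most $\lambda_0v/\lambda_H$ and can obtain at least $(N\lambda_H)^{-\alpha}$.
- In the third, switching to $\lambda_0$ earns $\lambda_0(\lambda_0+N-1)^{-\alpha}-o(1)>c\,(v+o(1))$.
- In the fourth, an SP choosing $\lambda_H$ has negative profit and can obtain a positive profit.

Each deviation yields more than $c$ times the current profit. ∎

## Appendix E: Proof of Theorem 4

Put $L=(f/I)^{1/(1-\gamma)}$ and $\delta=IL=fL^\gamma$. If the theorem were false, there would be a sequence of markets with pure equilibria in which $L\to\infty$ and $\delta\to0$. Write
$$\lambda_i=Lz_i,\qquad \omega=1-\alpha/N,\qquad \kappa=\alpha/(N-\alpha).$$
By (8), $\alpha\beta^{-\gamma}>1$. The assumption $N>N_0(\alpha)$ is equivalent to
$$\kappa\beta<\alpha\beta^{-\gamma}-1\qquad\text{and}\qquad\kappa(2-3\alpha\beta)<5\alpha\beta.\tag{11}$$

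### Step 1: The limit game

For $z\ne0$, let $c_i=\omega/z_i$, with $c_i=\infty$ if $z_i=0$. Let $P$ be the unique price at which the shares $s_i=(1-c_i/P)^+/\alpha$ sum to one. Define
$$\pi_i(z)=P^{-\gamma}\Big[\alpha s_i^2+\kappa\sum_{j\ne i}s_j(1-\alpha s_j)\Big]-z_i,$$
and set $\pi_i(0)=0$. We claim that if the scaled densities converge to $z$, then $(S_i-1/N)/\delta\to\pi_i(z)$ under any continuation.

For $z=0$, this follows from Lemma 1(2). Otherwise, fix an SP $i$ with $z_i>0$. Mixed service would force $x_i=1/N$ and hence $Q>f$, a contradiction. So service is separate.

Write $x_j=\delta\xi_j$, $\Xi=\sum_j\xi_j$ and $Z=\sum_j(\lambda_j/L)\xi_j$. Total revenue is $\delta Z^\beta+(1-\delta\Xi)^\beta$, and it is at least one. Therefore $\beta\Xi\le Z^\beta=O(\Xi^\beta)$, so $\Xi$ is bounded. It follows that $x_j\to0$, $p_M\to1$ and $\mu_j\to1/N$.

Since $p_S=Z^{-\alpha}/L$, condition (1) for SP $i$ keeps $Z$ bounded away from zero. The allocation is thus in the interior of the separate region. Along any convergent subsequence, (1) gives
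$$z_jZ^{-\alpha}(1-\alpha s_j)\le\omega,\quad\text{with equality if }\xi_j>0.$$
These conditions identify $Z^{-\alpha}=P$ and the stated shares. Finally,
$$(S_j-1/N)/\delta=z_j\xi_jZ^{-\alpha}-\xi_j+\alpha\Xi/N-z_j+o(1)=\pi_j(z)+o(1).$$

In equilibrium each profit is at least $1/N$, since an SP may choose density zero. Lemma 1(2) then gives $z_{\max}\le\alpha\max\{1/L,z_{\max}\}^\gamma$, so the scaled densities are bounded. A limit point of the equilibria is therefore a Nash equilibrium of the game $\pi$. We show that this game has none.

### Step 2: At most one investor

At $z=0$, a small investment is profitable, because its revenue has order $z_i^\gamma$ and $\gamma<1$. In any equilibrium, an investor has a positive share, since otherwise it could save its cost.

Suppose one SP invests, with $\omega/z_i=c$. Then $P=c/\beta$. Put $M=P^{-\gamma}$. The investor's first-order condition is $\omega/c=\beta M$, and each rival earns $\kappa\beta M$.

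Let a rival choose $c_j=\beta c$. The price becomes $c$, the rival takes the entire share, and it earns
$$\alpha\beta^{-\gamma}M-\frac{\omega}{\beta c}=(\alpha\beta^{-\gamma}-1)M.$$
By (11), this deviation is profitable.

### Step 3: Several investors

Suppose $k\ge2$ SPs invest. Let SP $i$ have the smallest positive share $s\le1/k$. Parametrize its density by the share $t$ that it obtains. For $t$ from zero to slightly above $s$, the other $k-1$ investors keep positive shares. Let $C$ be the sum of their $c_j$. Then
$$P=C/T,\qquad T=k-1-\alpha+\alpha t.$$
For $t>0$, the investment cost is $z_i=\omega T/(C(1-\alpha t))$. Its logarithmic derivative is
$$D(t)=\frac\alpha T+\frac\alpha{1-\alpha t}.$$
Up to the factor $C^{-\gamma}$, the payoff before investment cost is
$$\Pi(t)=\alpha t^2T^\gamma+\frac\kappa\alpha\big(T^{\gamma+1}-\chi T^{\gamma+2}\big),\qquad \chi=\sum_j c_j^2/C^2,$$
where the sum runs over the other investors. The value $\Pi(0)$ corresponds to not investing. The first-order condition and the option of not investing require
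$$\Pi'(s)>0,\qquad D(s)\big(\Pi(s)-\Pi(0)\big)\ge\Pi'(s).\tag{12}$$

Suppose $k\ge3$. Then $T>1$ and $sD(s)\le1/3+1/2<1$. Also $\chi T\le1$, because $\chi T$ is a weighted mean of the numbers $c_j/P\le 1$. Differentiating twice gives
$$\Pi''\ge2\alpha T^\gamma-2\kappa T^{\gamma-1}\ge0,$$
since $\kappa\le\alpha$. Hence $\Pi(s)-\Pi(0)\le s\Pi'(s)$, contradicting (12).

Suppose $k=2$, and evaluate $T=\beta+\alpha s$ at $s$. Then
$$\Pi(s)=T^\gamma\big[\alpha s^2+\kappa(1-s)T\big],\qquad \Pi'(s)=T^\gamma\big[2\alpha s+\alpha\beta s^2/T+\kappa(1-s-T)\big].$$
Convexity gives $(\beta/T)^\gamma=(1+s/\gamma)^{-\gamma}\ge1-s$, so $\Pi(0)\ge\kappa\beta(1-s)T^\gamma$. It follows that
$$D(s)\big(\Pi(s)-\Pi(0)\big)-\Pi'(s)\le sT^\gamma\Psi(s),$$
where
$$\Psi(s)=\frac{\alpha(\alpha-\beta)s}{T}+\frac{\alpha^2s}{1-\alpha s}-2\alpha+\kappa\Big[1+\frac{\alpha^2(1-s)}{1-\alpha s}-\frac{\alpha\beta(1-s)}{sT}\Big].$$
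The first two terms increase in $s$. The bracket has derivative at least $\alpha\beta/s^2-\alpha^2\beta/(1-\alpha s)^2$, which is positive for $s\le1/2$. Therefore, by (11),
$$\Psi(s)\le\Psi(1/2)=\frac{\kappa(2-3\alpha\beta)-5\alpha\beta}{2-\alpha}<0.$$
This again contradicts (12). ∎

## Appendix F: Proof of Theorem 5

Take $N_f=R_0=1$ without rescaling, and consider first the limit $N_m\to0$ from Lemma 1(3). Densities in $(0,1]$ are strictly dominated by zero. So SP $i$ either supplies $a_i=B_i$ at no cost, or invests and supplies $a_i>B_i$ at cost $c_ia_i$, where $c_i=I_S/B_i$. Its revenue is $a_iP$, with $P=(a_1+a_2)^{-\alpha}$.

Put $\tau=2\beta/(2-\alpha)\in(0,1)$. For small $\delta>0$, choose
$$B_2=\frac{\tau\delta^2}{4\alpha},\qquad I_S=(1-\delta)B_2,\qquad B_1=I_S/\beta .$$
Then $c_1=\beta$ and $c_2=1-\delta$. In equilibrium, any investor satisfies $P(1-\alpha s_i)=c_i$, where $s_i=a_i/(a_1+a_2)$.

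*SP 1 does not invest.* Either $a_2=B_2$ or $P\ge1-\delta$, so $a_2\le2$ for small $\delta$. Since $2^{-\alpha}>\beta$, SP 1 can earn a positive amount independent of $\delta$ by investing. Its current profit is at most $B_1^\beta$, which tends to zero.

*Only SP 1 invests.* By the implicit function theorem, its first-order condition gives $a_1=1+O(\delta^2)$. SP 2 earns $(\tau+o(1))\delta^2/(4\alpha)$. By investing and supplying $\delta/(2\alpha)$, it would earn $(1+o(1))\delta^2/(4\alpha)$, which is more.

*Both invest.* The first-order conditions give $P=1-\delta/(2-\alpha)$ and $\alpha s_2P=P-c_2=\beta\delta/(2-\alpha)$. SP 2 earns
$$\frac{(P-c_2)^2}{\alpha P^{1+q}}=(\tau^2+o(1))\frac{\delta^2}{4\alpha}.$$
By not investing it would earn $(\tau+o(1))\delta^2/(4\alpha)$, which is more.

Fix $\delta$ small enough that the limit game has no pure equilibrium. For $N_m\le1$, equilibrium profits are nonnegative, and total revenue is at most $2^\alpha a^\beta$. Equilibrium densities are therefore uniformly bounded. By Lemma 1(3), profits converge uniformly on bounded sets to the continuous payoffs of the limit game. Pure equilibria along a sequence $N_m\to0$ would thus accumulate at a pure equilibrium of that game. Hence none exists for sufficiently small $N_m>0$. ∎
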